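# An Elementary Convergence Proof for a Continuation Method for Complementarity Problems with Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Kanzow's noninterior continuation method is well-defined and converges to the unique solution of a nonlinear complementarity problem with a continuous uniform $P$-function. The proof includes the existence of the solution and of the central path. It uses only the intermediate value theorem and the inequality between the arithmetic and geometric means. One further estimate shows that the inexact method converges when its tolerances and perturbation parameters tend to zero. If the function is differentiable at the solution and these parameters decrease suitably, the same estimate gives a superlinear or quadratic rate.

**Key words.** nonlinear complementarity problems, continuation methods, central path, uniform $P$-functions, error bounds.

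**AMS (MOS) subject classifications.** 90C33, 65H10.

**Abbreviated title.** Elementary Convergence of a Continuation Method.

## 1 Introduction

This paper concerns the continuation method of Kanzow [9] for nonlinear complementarity problems. Like the earlier methods [1, 8] for linear problems, it solves a sequence of smoothed equations, and its iterates need not be nonnegative. The main result of [9], Theorem 3.9, says that for a continuously differentiable uniform $P$-function the iterates converge to the unique solution. Theorems 3.13 and 3.15 there give the convergence and the local rate of an inexact version.

The proof in [9] has three ingredients: Moré's theorem [11] that the problem is solvable, the theorem of Kojima, Mizuno and Noma [10] that the perturbed problems are solvable, and a subsequence argument showing that certain level sets are uniformly bounded. The rate analysis also needs generalized Jacobians and semismoothness.

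Other treatments are available. Chen and Harker [2] study smoothing trajectories and derive error bounds for uniform $P$-functions. Gowda and Tawhid [5] obtain such trajectories for $P_0$-functions by degree theory. Haddou and Maheux [6, Proposition 3.1] estimate the distance from the trajectory to the solution directly, under a monotonicity condition, and Daniilidis et al. [3] give related estimates for uniform $P$-functions and inexact nonnegative iterates. These last two papers assume that a solution exists. Thus a direct estimate can replace the level sets, but the existence questions remain.

We settle existence and convergence with the same scalar inequality, and we quote no result on complementarity problems. If all equations but the last are solved, the inequality forces the remaining function of one variable to be increasing. An increasing function is locally bounded, and here this is enough to make it continuous. The intermediate value theorem then solves the last equation. Uniqueness and convergence take one more line. No fixed point theorem, degree, derivative or subsequence enters the proof of the main theorem, which therefore holds for continuous functions.

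The individual devices have precedents. Fixing variables and inducting on the dimension is classical for $P$-matrices and $P$-functions, see Gale and Nikaido [4] and Moré and Rheinboldt [12]. Our scalar inequality sharpens [10, Lemma 1], which is applied to consecutive iterates in [9, Theorem 3.11]. The shift identity of Lemma 3.1 is used by Hotta and Yoshise [7], and our error bound adapts the familiar argument for the natural residual, see Pang [13] and [2]. The contribution is the short, complete proof assembled from them.

Section 2 contains the definitions and the scalar inequality. Section 3 proves the main theorem and then treats the inexact method. Section 4 adds two remarks.

We write $I:=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Results of [9] are numbered as in its revised version of December 1995.

## 2 Background Material

For $\mu\ge0$, let
$$C_\mu:=\{(a,b)\in\mathbb R^2 \mid a\ge0,\ b\ge0,\ ab=\mu\}.$$

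**Definition 2.1** *Given $F:\mathbb R^n\to\mathbb R^n$ and $\mu\ge0$, problem PNCP$(F,\mu)$ asks for $z=(x,y)\in\mathbb R^{2n}$ with*
$$y=F(x),\qquad (x_i,y_i)\in C_\mu\quad(i\in I).$$
*The case $\mu=0$ is the nonlinear complementarity problem NCP$(F)$.*

**Definition 2.2** *We call $F$ a uniform $P$-function with modulus $\gamma>0$ if*
$$\gamma\|x-x'\|^2\le\max_{i\in I}\,(x_i-x_i')\bigl(F_i(x)-F_i(x')\bigr)\qquad\forall x,x'\in\mathbb R^n.\tag{1}$$

Every use of (1) along the curves $C_\mu$ will rest on the following inequality.

**Lemma 2.3** *If $(a,b)\in C_\mu$ and $(a',b')\in C_\nu$, then*
$$(a-a')(b-b')\le(\sqrt\mu-\sqrt\nu)^2.$$

**Proof.** The left-hand side equals $\mu+\nu-(ab'+a'b)$. The numbers $ab'$ and $a'b$ are nonnegative and have product $\mu\nu$, so their sum is at least $2\sqrt{\mu\nu}$. □

## 3 Continuation Method

For $\mu\ge0$, the method of [9] works with
$$\varphi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu},\qquad F_{\varphi_\mu}(x,y):=\begin{pmatrix}F(x)-y\\ \varphi_\mu(x,y)\end{pmatrix},$$
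where $\varphi_\mu$ acts on vectors componentwise.

**Lemma 3.1** *For $a,b,s\in\mathbb R$, we have $\varphi_\mu(a,b)=2s$ if and only if $(a-s,b-s)\in C_\mu$.*

**Proof.** Since $\varphi_\mu(a-s,b-s)=\varphi_\mu(a,b)-2s$, we may take $s=0$. By squaring, $\varphi_\mu(a,b)=0$ is equivalent to $a+b\ge0$ and $ab=\mu$. As $\mu\ge0$, this means $(a,b)\in C_\mu$. □

In particular, the zeros of $F_{\varphi_\mu}$ are exactly the solutions of PNCP$(F,\mu)$. We state both versions of the method at once. Stopping tests are omitted, since only infinite sequences are of interest.

**Algorithm 3.2** *(Continuation method)*

*(S.0): Set $k:=0$.*

*(S.1): Select $\mu_k>0$ and $\varepsilon_k\ge0$, and compute $z^k=(x^k,y^k)$ with $\|F_{\varphi_{\mu_k}}(z^k)\|\le\varepsilon_k$.*

*(S.2): Increase $k$ by one and return to (S.1).*

The *exact* method [9, Algorithm 3.3] has $\varepsilon_k=0$ for all $k$. The *inexact* method [9, Algorithm 3.12] has positive tolerances. Our first theorem shows that step (S.1) can always be carried out.

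**Theorem 3.3** *Let $F:\mathbb R^n\to\mathbb R^n$ be a continuous uniform $P$-function. Then PNCP$(F,\mu)$ has a solution for every $\mu\ge0$.*

**Proof.** We use induction on $n$. For each $t\in\mathbb R$ there is a point $p(t)\in\mathbb R^n$ with
$$p_n(t)=t,\qquad \bigl(p_i(t),F_i(p(t))\bigr)\in C_\mu\quad(i<n).\tag{2}$$
For $n=1$, take $p(t)=t$. For $n>1$, apply the induction hypothesis to the continuous map $u\mapsto(F_1(u,t),\dots,F_{n-1}(u,t))$ on $\mathbb R^{n-1}$. This is a uniform $P$-function: for distinct points with the same last coordinate, the maximum in (1) is positive while its last term is zero.

Put $g(t):=F_n(p(t))$, and apply (1) to $p(t)$ and $p(t')$ with $t\ne t'$. The maximum is positive, and the terms with $i<n$ are nonpositive by (2) and Lemma 2.3. Hence the maximum is the last term:
$$\gamma(t-t')^2\le\gamma\|p(t)-p(t')\|^2\le(t-t')\bigl(g(t)-g(t')\bigr).\tag{3}$$
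Thus $g$ is increasing, and $g(t)\ge g(0)+\gamma t$ for $t\ge0$. Being increasing, $g$ is bounded on bounded intervals, so the right-hand side of (3) tends to zero as $t'\to t$. Therefore $p$ is continuous, and so is $g=F_n\circ p$.

The continuous function $t\mapsto\varphi_\mu(t,g(t))$ is nonpositive at $t=0$. It is positive for large $t$, because then $t+g(t)>0$ and $t\,g(t)>\mu$. So it vanishes at some $t$, and $(t,g(t))\in C_\mu$ by Lemma 3.1. In view of (2), the pair $(p(t),F(p(t)))$ solves PNCP$(F,\mu)$. □

The main theorem follows at once. It contains [9, Theorem 3.9] and needs no differentiability.

**Theorem 3.4** *Let $F:\mathbb R^n\to\mathbb R^n$ be a continuous uniform $P$-function with modulus $\gamma$. Then PNCP$(F,\mu)$ has exactly one solution $z(\mu)=(x(\mu),y(\mu))$ for each $\mu\ge0$, and*
$$\|x(\mu)-x(\nu)\|\le\frac{|\sqrt\mu-\sqrt\nu|}{\sqrt\gamma}\qquad\forall\mu,\nu\ge0.\tag{4}$$
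*If $\mu_k\to0$, the iterates $z^k=z(\mu_k)$ of the exact method converge to the unique solution $z^*=(x^*,y^*):=z(0)$ of NCP$(F)$.*

**Proof.** Solutions exist by Theorem 3.3. If $(x,y)$ solves PNCP$(F,\mu)$ and $(x',y')$ solves PNCP$(F,\nu)$, then (1) and Lemma 2.3 give
$$\gamma\|x-x'\|^2\le\max_{i\in I}\,(x_i-x_i')(y_i-y_i')\le(\sqrt\mu-\sqrt\nu)^2.$$
Taking $\nu=\mu$ proves uniqueness, and the general case is (4). Taking $\nu=0$ shows that $x^k\to x^*$, whence $y^k=F(x^k)\to F(x^*)=y^*$. □

Equality holds in (4) for $n=1$ and $F(x)=\gamma x$. Since $(\sqrt\mu-\sqrt\nu)^2\le|\mu-\nu|$, inequality (4) also yields the estimate of [9, Theorem 3.11] for Lipschitz continuous $F$.

We turn to the inexact method. By Lemma 3.1, an approximate zero of $F_{\varphi_\mu}$ has its components on $C_\mu$ after a small shift. We therefore compare it with the solution shifted by the same amount. For $\delta\ge0$, let
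$$\omega(\delta):=\max_{\|h\|\le\delta}\|F(x^*+h)-F(x^*)\|.$$
For continuous $F$, this function is finite, nondecreasing, and tends to zero as $\delta\to0$.

**Lemma 3.5** *Let $F$ be a continuous uniform $P$-function with modulus $\gamma$, and let $\mu\ge0$. If $\|F_{\varphi_\mu}(x,y)\|\le\varepsilon$, then*
$$\|x-x^*\|\le\varepsilon+\sqrt{\frac\mu\gamma}+\frac{2\varepsilon+\omega(\varepsilon)}{\gamma},\qquad \|y-y^*\|\le\varepsilon+\omega(\|x-x^*\|).\tag{5}$$

**Proof.** The vectors $r:=F(x)-y$ and $s:=\frac12\varphi_\mu(x,y)$ have norm at most $\varepsilon$. Put
$$d:=x-s-x^*,\qquad w:=r+s+F(x^*)-F(x^*+s).$$
Then $\|w\|\le2\varepsilon+\omega(\varepsilon)$ and
$$F(x)-F(x^*+s)=(y-s-y^*)+w.$$
We have $(x_i-s_i,y_i-s_i)\in C_\mu$ by Lemma 3.1, and $(x_i^*,y_i^*)\in C_0$. So Lemma 2.3 gives $d_i(y_i-s_i-y_i^*)\le\mu$ for all $i\in I$. Applying (1) to $x$ and $x^*+s$, we get
$$\gamma\|d\|^2\le\mu+\|d\|\,\|w\|.$$
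It follows that $\|d\|\le\sqrt{\mu/\gamma}+\|w\|/\gamma$. This is clear if $\|d\|\le\sqrt{\mu/\gamma}$, and otherwise we divide by $\gamma\|d\|$. The identities $x-x^*=d+s$ and $y-y^*=F(x)-F(x^*)-r$ now give (5). □

The uniform boundedness of the level sets [9, Theorem 3.8] can be read off from (5). So can the global convergence result [9, Theorem 3.13], again without differentiability.

**Theorem 3.6** *Let $F$ be a continuous uniform $P$-function. If $\mu_k\to0$ and $\varepsilon_k\to0$, then every sequence $\{z^k\}$ produced by Algorithm 3.2 converges to $z^*$.*

**Proof.** The first bound in (5) gives $x^k\to x^*$, and then the second gives $y^k\to y^*$. □

The last theorem contains the rate result [9, Theorem 3.15], with a misprint corrected as explained in Section 4.

**Theorem 3.7** *Let $F$ be a continuous uniform $P$-function with $\omega(\delta)=O(\delta)$ as $\delta\to0$, which holds in particular if $F$ is differentiable at $x^*$. Suppose that Algorithm 3.2 produces a sequence $z^k\to z^*$ and that $\mu_k=O(\varepsilon_k^2)$.*

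*(a) If $\varepsilon_{k+1}=o(\|F_{\varphi_0}(z^k)\|)$, the convergence is Q-superlinear.*

*(b) If $\varepsilon_{k+1}=O(\|F_{\varphi_0}(z^k)\|^2)$, the convergence is Q-quadratic.*

**Proof.** The function $\varphi_0(a,b)=2\min\{a,b\}$ is Lipschitz continuous, $F_{\varphi_0}(z^*)=0$, and $\omega(\delta)=O(\delta)$. Hence
$$\|F_{\varphi_0}(z^k)\|=O(\|z^k-z^*\|).$$
In both cases, therefore, $\varepsilon_k\to0$, and (5) gives
$$\|z^{k+1}-z^*\|=O(\varepsilon_{k+1}+\sqrt{\mu_{k+1}})=O(\varepsilon_{k+1}).$$
The right-hand side is $o(\|z^k-z^*\|)$ in case (a) and $O(\|z^k-z^*\|^2)$ in case (b). □

## 4 Final Remarks

The statement of [9, Theorem 3.15] has $F_{\varphi_{\mu_0}}$ in conditions (a) and (b), whereas its proof uses $F_{\varphi_0}$, as we do. The latter must be intended. For $n=1$ and $F(x)=x$, take $\mu_k=4^{-k}$, $\varepsilon_k=2^{-k}$ and $z^k=(2^{-k},2^{-k})$. Then $\|F_{\varphi_{\mu_0}}(z^k)\|\to2$, so both conditions hold as printed, yet the convergence is only linear.

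It is noted in [9, Section 4] that $\varphi_\mu$ may be replaced by
$$\psi_\mu(a,b):=a+b-\sqrt{a^2+b^2+2\mu}.$$
Our proof covers this variant too. The zero set of $\psi_\mu$ is $C_\mu$, so the exact method is unchanged. If $s=\psi_\mu(a,b)$, then $a-s$ and $b-s$ are nonnegative, and expanding their product gives $(a-s,b-s)\in C_{\mu+s^2/2}$. The proof of Lemma 3.5 with $s:=\psi_\mu(x,y)$ thus yields (5) with $\mu+\varepsilon^2/2$ in place of $\mu$. Since $\psi_0$ is Lipschitz continuous, Theorems 3.6 and 3.7 follow as before.
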